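# A Converse of the Symmetric Property for Capacities of Singular Kernels

Claude

*Autonomous unpublished manuscript*

Let $X$ be a locally compact Hausdorff space with a countable base, endowed with a compatible metric. Measures are positive Radon measures on $X$. A *kernel* is a function $G:X\times X\to[0,\infty]$ which is lower semicontinuous off the diagonal and equal to $\infty$ on the diagonal. Its adjoint is $G^*(x,y):=G(y,x)$. The potential of a measure $\mu$ is $G\mu(x):=\int G(x,y)\,d\mu(y)$, and its energy is $\int G\mu\,d\mu$. The capacity of a compact set $K\subseteq X$ is the value of the program

$$c_G(K):=\sup\{\mu(X)\mid \operatorname{supp}\mu\subseteq K,\ G\mu\le 1\text{ on }\operatorname{supp}\mu\}.\tag{1}$$

Programs of this type have the symmetric property $c_G=c_{G^*}$. It was proved by Ohtsuka [10] for lower semicontinuous kernels, and Oettli and Yamasaki [9] gave a version for linear programs over families of cones. Our subject is the converse question: is passing to the adjoint the only way to change a kernel without changing its capacity? We use the following conditions.

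(A.1) Every point of $X$ has compact neighborhoods of arbitrarily small capacity.

(A.2) For every $p\in X$, $\;G(x,y)+G(y,x)\to\infty$ as $(x,y)\to(p,p)$.

Condition (A.2) implies (A.1), because the energy of a measure feasible for (1) is at most its mass.

Under (A.1) we determine all kernels $H$ with $c_H=c_G$ (Theorem 2). On almost every finite configuration they arise from $G$ by transposing blocks whose points look alike from outside. If $G$ has no nontrivial block of this kind, then only $G$ and $G^*$ remain, up to null sets (Theorem 3). In particular, let $X$ be connected, and consider kernels which are finite and continuous off the diagonal, satisfy (A.2), and give positive capacity to nonvoid open sets. For these we obtain (Theorem 4)

$$c_G=c_H\quad\Longleftrightarrow\quad H=G\ \text{ or }\ H=G^*.$$

No maximum principle and no definiteness is assumed.

We first record some elementary facts. Measures of finite energy have no atoms. Restrictions of feasible measures are feasible, so $c_G$ is monotone and subadditive. Restricting $\mu/s$ to compact subsets of $\{G\mu\le s\}$ gives

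$$c_G(K)\ge \mu(\{G\mu\le s\})/s\qquad\text{if }\operatorname{supp}\mu\subseteq K,\ s>0.\tag{2}$$

By semicontinuity there are finite continuous functions $G_k\ge0$ which vanish on the diagonal and increase to $G$ off the diagonal. We put

$$R_k:=G-G_k,\qquad N_k:=R_k+R_k^*.$$

If $\mu$ has finite energy, then $N_k\mu\to0$ $\mu$-a.e. by dominated convergence. If measures $\lambda_n$ on a compact set $L$ converge weakly to $\lambda$, then $G_k\lambda_n\to G_k\lambda$ uniformly on $L$. For a second kernel $H$ we choose $H_k$ in the same way.

Let $A$ be a real square matrix. A set $M$ of indices is a *module* of $A$ if, for every $j\notin M$, the entries $A_{ij}$ and $A_{ji}$ do not depend on $i\in M$. A *flip* replaces the principal submatrix $A[M]$ on a module $M$ by its transpose. The full index set is a module, so transposition is a flip. We write $A\sim B$ if $B$ arises from $A$ by finitely many flips. This is an equivalence relation.

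For $x\in X^n$ let $G[x]$ be the matrix with zero diagonal and with entries $G(x_i,x_j)$ for $i\ne j$. The condition which characterizes equal capacities is the following.

(B) For every compactly supported measure $\mu$ which has finite energy for $G$ or for $H$, and for every $n$, the matrices $G[x]$, $H[x]$ are finite and satisfy $G[x]\sim H[x]$ for $\mu^n$-almost all $x$.

For a nonnegative matrix $A$ with positive diagonal let

$$c(A):=\max\Big\{\sum\nolimits_i w_i\ \Big|\ w\ge0,\ (Aw)_i\le1\text{ whenever }w_i>0\Big\}.$$

The feasible set is compact, so the maximum exists. Hence the finite-dimensional case of [9, Theorem 3] applies and gives $c(A)=c(A^T)$.

**Lemma 1.** *If $A$ is nonnegative with positive diagonal and $A\sim B$, then $c(A)=c(B)$.*

Proof: It suffices to show $c(A)\le c(B)$ when $B$ arises by one flip, on a module $M$. Let $w$ be feasible for $A$. If its part $w_M$ on $M$ is zero, then $w$ is feasible for $B$.

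Otherwise $\theta:=1-\sum_{j\notin M}A_{ij}w_j$, which is the same for all $i\in M$, is positive, and $w_M/\theta$ is feasible for $A[M]$. Since $c(A[M])=c(A[M]^T)$, there is a vector $v$ with the same sum as $w_M$ such that $v/\theta$ is feasible for $A[M]^T$. The rows outside $M$ depend on $w_M$ only through its sum. So replacing $w_M$ by $v$ gives a feasible vector for $B$ with the same value. q.e.d.

**Theorem 1.** *If two kernels $G$, $H$ satisfy* (B), *then $c_G=c_H$. In particular $c_G=c_{G^*}$.*

Proof: Let $\mu$ be feasible for $c_G(K)$, with mass $m>0$, and let $\varepsilon>0$. Take independent points $x_1,x_2,\dots$ with law $\mu/m$, and put

$$I_n:=\Big\{i\le n\ \Big|\ \frac mn\sum_{j\le n,\ j\ne i}G(x_i,x_j)\le1+\varepsilon\Big\}.$$

By the law of large numbers, applied conditionally on $x_1$, the probability that $1\in I_n$ tends to $1$. Hence $|I_n|/n\to1$ almost surely along a subsequence. Fix a realization for which this holds, for which $\mu_n:=\frac mn\sum_{i\le n}\delta_{x_i}\to\mu$ weakly, and for which $G[x_1,\dots,x_n]\sim H[x_1,\dots,x_n]$ for all $n$.

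Add $\varepsilon n/m$ to the diagonals of these two matrices. The vector equal to $m/(n(1+2\varepsilon))$ on $I_n$ and to $0$ elsewhere is feasible for the first matrix. By Lemma 1 the second has a feasible vector $w$ with at least the same sum. The measure $\lambda_n:=\sum w_i\delta_{x_i}$ satisfies $\lambda_n\le\mu_n/\varepsilon$, and $H_k\lambda_n\le1$ on its support for every $k$.

Let $\lambda$ be a weak cluster point along our subsequence. Then

$$\lambda\le\mu/\varepsilon,\qquad \lambda(X)\ge \frac m{1+2\varepsilon},\qquad \int(H_k\lambda-1)^+d\lambda=0\ \text{ for all }k.$$

Since $\lambda$ has no atoms, $H_k\lambda\uparrow H\lambda$, and (2) gives $c_H(K)\ge m/(1+2\varepsilon)$. Thus $c_H\ge c_G$, and the roles of $G$ and $H$ may be interchanged. q.e.d.

The necessity of (B) takes more work. For a compactly supported measure $\gamma$ without atoms consider the auxiliary program

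$$V_G(\gamma):=\sup\Big\{\int\rho\,d\gamma\ \Big|\ 0\le\rho\le\big(1-G(\rho\gamma)\big)^+\ \ \gamma\text{-a.e.}\Big\}.\tag{3}$$

Its value is determined by the set function $c_G$. To see this we use unions of many small sets whose individual capacities are distributed like $\gamma$.

**Lemma 2.** *If $G$ satisfies* (A.1) *and $c_G=c_H$, then $V_G=V_H$.*

Proof: Write $c$ for the common capacity. Since $H$ also satisfies (A.1), it is enough to prove $V_G(\gamma)\le V_H(\gamma)$. Let $\rho$ be feasible for $V_G(\gamma)$, with $\lambda:=\rho\gamma\neq0$. By the theorems of Egorov and Lusin we may restrict $\lambda$, with arbitrarily small loss of mass, to a compact set $L$ on which

$$\rho\text{ is continuous},\qquad \rho\ge b>0,\qquad \rho+G\lambda\le1,\qquad N_k\lambda\to0\text{ uniformly}.$$

Put $\Lambda:=\lambda(L)$. We have to show $V_H(\gamma)\ge\Lambda$.

Let $0<\eta<b/(3+3\Lambda)$, and fix $k$ with $N_k\lambda\le\eta^3$ on $L$. Partition $L$ into finitely many Borel sets $Q_j$ of diameter less than $\eta$, so that $\rho$ oscillates by at most $\eta$ on each $Q_j$, and $G_k$ by at most $\eta$ on each $Q_i\times Q_j$. Discard the null sets among them. With $a_j:=\gamma(Q_j)$ and $m_j:=\lambda(Q_j)$ we have

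$$b\le m_j/a_j\le\rho(x)+\eta\qquad(x\in Q_j).$$

a) Every Borel set $E\subseteq Q_j$ with $\lambda(E)\ge m_j/2$ contains a compact set $K_j$ with

$$(1-\eta)a_j<c(K_j)\le a_j.\tag{4}$$

To see this, take a compact $F\subseteq E$ with $\lambda(F)\ge m_j/3$. Since $G_k$ vanishes on the diagonal, $G_k\le\eta$ on $F\times F$. Thus $G(\lambda|_F)\le\eta^3+\eta\Lambda\le b/3$ on $F$, and $c(F)\ge m_j/b\ge a_j$. By (A.1), $F$ is a finite union of compact sets $F_1,F_2,\dots$ of capacity less than $\eta a_j$. Let $K_j$ be the last of the sets $F_1,\ F_1\cup F_2,\dots$ whose capacity is at most $a_j$. Subadditivity gives (4).

By (4), $K_j$ carries a measure $\nu_j$ of mass $m_j$ such that

$$G\nu_j\le\frac{m_j}{(1-\eta)a_j}\le\frac{\rho+\eta}{1-\eta}\qquad\text{on }\operatorname{supp}\nu_j.\tag{5}$$

b) The measures $\nu_j$ may be singular with respect to $\lambda$. In order to control their interaction we choose them one after another. Let $\nu$ be the sum of those chosen so far, and let $D:=\{x\in L\mid N_k\nu(x)>\eta^2\}$. Since $N_k$ is symmetric,

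$$\lambda(D)\le\eta^{-2}\int N_k\lambda\,d\nu\le\eta\Lambda.$$

If some unused index $j$ has $\lambda(Q_j\setminus D)\ge m_j/2$, choose $K_j\subseteq Q_j\setminus D$ and $\nu_j$ by a), and continue. When this process stops, the unused cells have total $\lambda$-measure at most $2\lambda(D)$. Hence the final measure has $\nu(X)\ge(1-2\eta)\Lambda$. Let $K$ be the union of the chosen sets $K_j$.

For $x\in K_j$ put $h(x):=\sum_{i\ne j}R_k\nu_i(x)$. By construction,

$$\int h\,d\nu=\sum_{i\text{ chosen before }j}\int N_k\nu_i\,d\nu_j\le\eta^2\Lambda,$$

so $\nu(\{h>\eta\})\le\eta\Lambda$. Moreover $G_k\nu\le G_k\lambda+\eta\Lambda$ on $K$. At a point $x\in\operatorname{supp}\nu_j$ with $h(x)\le\eta$ we therefore obtain, from (5) and $\rho+G\lambda\le1$,

$$G\nu(x)\le G\nu_j(x)+h(x)+G_k\nu(x)\le\frac{1+\eta}{1-\eta}+\eta(1+\Lambda).$$

By (2), $c(K)\ge\Lambda-o(1)$ as $\eta\to0$.

c) We now pass to $H$. Choose $\sigma$ feasible for $c_H(K)$ with $\sigma(X)\ge\Lambda-o(1)$, and put $\sigma_j:=\sigma|_{K_j}$. If $\sigma_j\ne0$, then (2) and (4), read for $H$, give

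$$\sigma(Q_j)/a_j\le\sup\{H\sigma_j(x)\mid x\in\operatorname{supp}\sigma_j\}\le1.$$

In particular $\sigma(X)\le\gamma(X)$. Fix $l$, and let $\omega$ be the supremum of $|H_l(x,y)-H_l(x',y)|$ over $x,x',y\in L$ with $\operatorname{dist}(x,x')\le\eta$. Then $H_l\le\omega$ on $Q_j\times Q_j$. For $x\in\operatorname{supp}\sigma_j$ and $x'\in Q_j$ it follows that

$$1\ge H\sigma_j(x)+H_l(\sigma-\sigma_j)(x)\ge H\sigma_j(x)+H_l\sigma(x')-2\omega\gamma(X).$$

Consequently, for every $j$,

$$\sigma(Q_j)\le\int_{Q_j}\big(1-H_l\sigma+2\omega\gamma(X)\big)^+d\gamma.$$

Let $\eta\to0$ along a sequence for which $\sigma$ converges weakly on $L$, say to $\sigma_0$. Then $\omega\to0$. Testing the last inequality against nonnegative continuous functions gives $\sigma_0\le(1-H_l\sigma_0)^+\gamma$ for every $l$. So $\sigma_0$ has no atoms, and $l\to\infty$ gives $\sigma_0\le(1-H\sigma_0)^+\gamma$. Hence $V_H(\gamma)\ge\sigma_0(X)\ge\Lambda$. q.e.d.

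For small $\gamma$, (3) is an ordinary linear program, and it can be solved explicitly. Define the *path sums*

$$P_G(x_1,\dots,x_n):=\sum_{\pi}\prod_{i=1}^{n-1}G(x_{\pi(i)},x_{\pi(i+1)}),\qquad z_n^G(\gamma):=\frac1{n!}\int P_G\,d\gamma^n,$$

where $\pi$ runs over all permutations of $\{1,\dots,n\}$, and $P_G(x_1)=1$.

**Lemma 3.** *If $G\gamma\le\frac12$ and $G^*\gamma\le\frac12$ $\gamma$-a.e., then $V_G(\gamma)=\sum_{n\ge1}(-1)^{n-1}z_n^G(\gamma)$.*

Proof: The operators $T\rho:=G(\rho\gamma)$ and $T^*\rho:=G^*(\rho\gamma)$ have norm at most $\frac12$ on $L^\infty(\gamma)$. Hence $\rho_0:=\sum_{n\ge0}(-T)^n1$ and $\rho_1:=\sum_{n\ge0}(-T^*)^n1$ are nonnegative, and

$$\rho_0+T\rho_0=1=\rho_1+T^*\rho_1.$$

So $\rho_0$ is feasible, and its integral is the stated series. Any feasible $\rho$ satisfies $\rho\le1$, hence $T\rho\le\frac12$, hence $\rho+T\rho\le1$. Therefore

$$\int\rho\,d\gamma=\int\rho_1(\rho+T\rho)\,d\gamma\le\int\rho_1\,d\gamma=\int\rho_0\,d\gamma.$$

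q.e.d.

Call a measure $\mu$ *regular for $G$ and $H$* if it is carried by a compact set $L$ such that the four maps $x\mapsto G(x,\cdot),\ G(\cdot,x),\ H(x,\cdot),\ H(\cdot,x)$ are continuous from $L$ into $L^1(\mu)$. The four potentials of $\mu$ are then bounded on $L$.

**Lemma 4.** *Suppose $V_G=V_H$.*

a) *A compactly supported measure of finite energy for $G$ or for $H$ becomes regular after removal of a set of arbitrarily small measure.*

b) *If $\mu$ is regular, then $P_G=P_H$ $\mu^n$-a.e. for every $n$.*

Proof: a) Let $\mu$ have finite energy for $G$, say. For $0<t<1$ the function $(1-\sqrt t)\,1_{\{G\mu\le1/\sqrt t\}}$ is feasible for $V_G(t\mu)$. Hence $V_H(t\mu)/t=V_G(t\mu)/t\to\mu(X)$ as $t\to0$. Given $\varepsilon>0$, there are thus $t$ and a function $\rho\le1$, feasible for $V_H(t\mu)$, with $\int(1-\rho)\,d\mu<\varepsilon$.

The set $E:=\{\rho\ge\frac12\}$ satisfies $\mu(X\setminus E)<2\varepsilon$, and $H(\mu|_E)\le2/t$ a.e. on $E$. So $\mu|_E$ has finite energy for both kernels. By Egorov's theorem there is a compact $L\subseteq E$ with $\mu(E\setminus L)<\varepsilon$ on which $N_k(\mu|_E)$ and its analogue for $H$ tend to zero uniformly. The four maps from $L$ into $L^1(\mu|_L)$ are then uniform limits of the continuous maps defined by $G_k$ and $H_k$.

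b) Let $\varphi\ge0$ be a bounded Borel function. Apply Lemma 3 to $t\varphi\mu$ for small $t>0$ and compare coefficients. This gives $z_n^G(\varphi\mu)=z_n^H(\varphi\mu)$. Take $\varphi=\sum_{i\le n}s_i1_{E_i}$ and compare the coefficients of $s_1\cdots s_n$. It follows that the symmetric integrable functions $P_G$ and $P_H$ have the same integral over every Borel rectangle $E_1\times\dots\times E_n$. q.e.d.

A path does not return to a point, so products such as $G(x,y)G(y,x)$ do not occur in the path sums. We shall need the *cycle sums*

$$\Gamma_G(x,y_1,\dots,y_m):=\sum_\pi G(x,y_{\pi(1)})\,G(y_{\pi(1)},y_{\pi(2)})\cdots G(y_{\pi(m)},x)\qquad(m\ge1).$$

We obtain them by making a small neighborhood of $x$ act like an atom, which a path may visit twice.

**Lemma 5.** *If $V_G=V_H$ and $\mu$ is regular, then $\Gamma_G=\Gamma_H$ $\mu^{m+1}$-a.e. for every $m\ge1$.*

Proof: Fix $x\in\operatorname{supp}\mu$ and $s>0$. Let $Q$ be the intersection of $L$ with an open ball about $x$.

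a) By Lemma 4 the power series

$$Z(t):=\sum_{n\ge1}t^nz_n^G(\mu|_Q)$$

is the same for $G$ and for $H$. We claim that it converges to $s$ for some $t>0$.

The operator $Tf:=G(f\mu|_Q)$ on $L^\infty(\mu|_Q)$ is compact, by regularity and the Arzelà–Ascoli theorem. Hence $Z(t)=t\int_Q(\mathrm{Id}-tT)^{-1}1\,d\mu$ has a meromorphic extension to the complex plane. The coefficients of $Z$ are nonnegative. If its radius of convergence is finite, then by Pringsheim's theorem the radius is a singular point, and thus a pole. If the radius is infinite, we use $Z(t)\ge t\mu(Q)$. In both cases $Z$ increases continuously from $0$ to $\infty$ on its positive interval of convergence, which proves the claim.

With this $t$ put $\gamma:=t\mu|_Q$. For $n\geq 1$ map the measure $G(x_1,x_2)\cdots G(x_{n-1},x_n)\,d\gamma^n$ to $Q\times Q$ by $(x_1,\dots,x_n)\mapsto(x_1,x_n)$. Let $r$ be the sum of these images. Its mass is $s$.

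b) Define

$$\alpha(y):=1+\int G(y,u)\,dr(u,v),\qquad \beta(y):=1+\int G(v,y)\,dr(u,v),$$

$$\kappa(y,y'):=G(y,y')+\int G(y,u)G(v,y')\,dr(u,v).$$

An ordering of $y_1,\dots,y_m,x_1,\dots,x_n$ consists of an ordering of the $y_i$ and of $m+1$ possibly empty strings of $x_j$, placed before, between and after them. The $n!$ labelings of the $x_j$ give the same integral. Since all terms are nonnegative, we get

$$\sum_{n\ge0}\frac1{n!}\int P_G(y_1,\dots,y_m,x_1,\dots,x_n)\,d\gamma^n=\sum_\pi\beta(y_{\pi(1)})\Big(\prod_{i=1}^{m-1}\kappa(y_{\pi(i)},y_{\pi(i+1)})\Big)\alpha(y_{\pi(m)}).\tag{6}$$

The same construction applies to $H$, with the same $\gamma$ and $s$. By Lemma 4 the left side of (6) is the same for both kernels, for $\mu^m$-almost all $y$.

c) Let the ball shrink to $x$. The measure $r$ keeps the mass $s$ and is carried by $Q\times Q$. By regularity,

$$\alpha\to1+sG(\cdot,x),\qquad\beta\to1+sG(x,\cdot)\qquad\text{in }L^1(\mu),$$

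$$\kappa(y,y')\to G(y,y')+sG(y,x)G(x,y')\qquad\text{in }L^1(\mu^2).$$

Along a subsequence these convergences hold almost everywhere, for both kernels. Hence the expression

$$\sum_\pi\big(1+sG(x,y_{\pi(1)})\big)\big(1+sG(y_{\pi(m)},x)\big)\prod_{i=1}^{m-1}\Big(G(y_{\pi(i)},y_{\pi(i+1)})+sG(y_{\pi(i)},x)G(x,y_{\pi(i+1)})\Big)\tag{7}$$

is the same for $G$ and $H$, for almost all $y$. It is a polynomial in $s$ of degree at most $m+1$. Using $s=1,\dots,m+2$ and Fubini's theorem, we find that its coefficients agree for $\mu^{m+1}$-almost all $(x,y)$.

The coefficient of $s^2$ in (7) is a sum over the words which contain each $y_i$ once and contain $x$ twice, in nonadjacent places. Such a word splits uniquely into the cycle between the two letters $x$ and the path which remains when this cycle is contracted to $x$. So the coefficient equals

$$\sum_{\emptyset\ne J\subseteq\{1,\dots,m\}}\Gamma_G\big(x,(y_i)_{i\in J}\big)\,P_G\big(x,(y_i)_{i\notin J}\big).$$

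The term with $J=\{1,\dots,m\}$ is $\Gamma_G(x,y)$. The other terms agree for $G$ and $H$ by Lemma 4 and induction on $m$. q.e.d.

Next we need a result on principal minors. Two matrices are *diagonally equivalent* if one is obtained from the other, or from its transpose, by conjugation with an invertible diagonal matrix. A *cut-transposition* is an operation

$$\begin{pmatrix}U&pq^T\\ uv^T&W\end{pmatrix}\longmapsto\begin{pmatrix}U&pu^T\\ qv^T&W^T\end{pmatrix},$$

where $p,q,u,v$ are column vectors and the blocks belong to a partition of the indices into two sets of at least two elements each. Chatterjee, Ghosh, Gurjar and Raj [2, Theorem 1.1], extending a theorem of Loewy [8], proved the following. *If two irreducible square matrices over a field have equal corresponding principal minors, then finitely many cut-transpositions turn the first into a matrix diagonally equivalent to the second.*

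For a square matrix $A$ let $\hat A$ be obtained by adjoining an index $0$, with $\hat A_{00}=0$ and $\hat A_{0i}=\hat A_{i0}=1$ for $i\ne0$. This matrix is irreducible.

**Lemma 6.** *If $\hat A$ and $\hat B$ have equal corresponding principal minors, then $A\sim B$.*

Proof: The displayed formula shows that the result of a cut-transposition changes only by a diagonal equivalence if we rescale the factors $p,q,u,v$, interchange the two blocks, or start from a diagonally equivalent matrix.

In a cut-transposition of $\hat A$ we may therefore assume that $0$ belongs to the first block. Because of the border we may take $q=u=(1,\dots,1)^T$. The second block is then a module of $A$, and the operation is the flip on this module.

By induction the cited theorem yields $A'\sim A$ such that $\hat{A'}$ is diagonally equivalent to $\hat B$. The border forces the conjugating diagonal matrix to be scalar. So $B$ is $A'$ or its transpose. q.e.d.

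**Theorem 2.** *Let $G$ be a kernel satisfying* (A.1), *and let $H$ be any kernel. Then $c_G=c_H$ if and only if* (B) *holds.*

Proof: Sufficiency is Theorem 1. Let $c_G=c_H$. Then $V_G=V_H$ by Lemma 2, and by Lemma 4 a) it suffices to verify (B) for regular $\mu$. For $\mu^n$-almost all $x$ the matrices $A:=G[x]$ and $B:=H[x]$ are finite. By Lemmas 4 and 5 they have the same path sums and the same cycle sums on every set of indices.

Expand a principal minor of $\hat A$, and group the permutations according to the supports of their cycles. The minor becomes a fixed polynomial in the total weights of the cycles with a given support $S$. This weight is zero if $|S|=1$. Otherwise it is a cycle sum of $A$ if $0\notin S$, and the path sum of $A$ on $S\setminus\{0\}$ if $0\in S$. So $\hat A$ and $\hat B$ have equal principal minors, and Lemma 6 applies. q.e.d.

We now ask when transposition is the only flip that survives. Let $\mu$ be a measure. A Borel set $M$ is a *$\mu$-module* of $G$ if $\mu(M)>0$, $\mu(X\setminus M)>0$, and for $\mu$-almost all $y\notin M$ the functions $G(\cdot,y)$ and $G(y,\cdot)$ are $\mu$-a.e. constant on $M$.

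(C) The restriction of $\mu$ to every compact set has finite energy for $G$, and $G$ has no $\mu$-module.

**Theorem 3.** *Let $G$ and $\mu$ satisfy* (A.1) *and* (C), *and let $H$ be a kernel with $c_H=c_G$. Then $H=G$ $\mu^2$-a.e., or $H=G^*$ $\mu^2$-a.e.*

Proof: We may assume $\mu\ne0$. Put $g(x,y):=(G(x,y),G(y,x))$.

a) For $p,q\in X$ define

$$M_0:=\{y\mid g(p,y)\ne g(q,y)\},$$

$$M_{k+1}:=M_k\cup\big\{y\ \big|\ \mu(\{x\in M_k\mid g(x,y)\ne g(p,y)\})>0\big\}.$$

By Fubini's theorem the relations $y\in M_k$ are Borel in $(p,q,y)$. The condition $\mu(M_0)=0$ is an equivalence relation between $p$ and $q$. A class of positive measure could be divided into two parts of positive measure, since $\mu$ has no atoms, and each part would be a $\mu$-module. Hence $\mu(M_0)>0$ for almost all $(p,q)$.

If $y\notin M_\infty:=\bigcup_k M_k$, then $g(\cdot,y)=g(p,y)$ a.e. on $M_\infty$. By (C), the complement of $M_\infty$ is therefore a null set for almost all $(p,q)$.

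b) Let $x_1,x_2,\dots$ be independent points with a common law equivalent to $\mu$. For a finite index set $F$ write $x_F:=(x_i)_{i\in F}$. By Theorem 2, applied to the restrictions of $\mu$ to compact sets, almost surely $G[x_F]\sim H[x_F]$ for all $F$.

Almost surely the following also holds for all distinct $i,j,l$, with $(p,q)=(x_i,x_j)$. The point $x_l$ lies in $M_\infty$. If $x_l\in M_{k+1}\setminus M_k$, then there is $h\notin\{i,j,l\}$ with $x_h\in M_k$ and $g(x_h,x_l)\ne g(x_i,x_l)$. Fix such a realization.

For all sufficiently large $F$, every module of $G[x_F]$ which contains $i$ and $j$ also contains $l$. This is immediate if $x_l\in M_0$. It follows in general by induction on $k$, since a module containing $i$ and $h$ must contain $l$. So there is a finite set $F\supseteq F_0:=\{1,2,3,4\}$ with the property

$$\text{every module of }G[x_F]\text{ containing two elements of }F_0\text{ contains }F_0.\tag{8}$$

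c) Choose such an $F$ of least cardinality. Suppose that $G[x_F]$ has a module $M$ with $2\le|M|<|F|$. If $M\supseteq F_0$, then $M$ has property (8), because modules of $G[x_M]$ are modules of $G[x_F]$. This contradicts minimality.

Otherwise $M$ contains at most one element of $F_0$. Choose $h\in M$, equal to this element if it exists, and put $F':=(F\setminus M)\cup\{h\}$. Let $M'$ be a module of $G[x_{F'}]$. Then $M'$ (if $h\notin M'$) or $M'\cup M$ (if $h\in M'$) is a module of $G[x_F]$ with the same intersection with $F_0$. So $F'$ has property (8), which is again a contradiction.

Thus flips lead from $G[x_F]$ only to itself and its transpose, and $H[x_F]$ is one of the two. Consequently the events

$$H(x_1,x_2)\ne G(x_1,x_2)\qquad\text{and}\qquad H(x_3,x_4)\ne G^*(x_3,x_4)$$

almost surely do not occur together. They are independent, so one of them has probability zero. q.e.d.

Condition (C) can be verified for two large classes of kernels.

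**Theorem 4.** *Let $X$ be connected, and let $G$, $H$ be kernels which are finite and continuous off the diagonal. Assume that $G$ satisfies* (A.2), *and that every nonvoid open set contains a compact set $K$ with $c_G(K)>0$. Then $c_G=c_H$ if and only if $H=G$ or $H=G^*$.*

Proof: Sufficiency follows from Theorem 1. For necessity we construct a measure of full support satisfying (C). Theorem 3 and continuity then give the assertion.

Let $U_1,U_2,\dots$ be a base of nonvoid open sets, and let $D$ be a countable dense set. Choose successively nonzero feasible measures $\mu_i$ whose compact supports avoid $D$ and lie in $U_i\setminus\bigcup_{j<i}\operatorname{supp}\mu_j$. This is possible, because the latter open set contains $U_i\cap D$ and feasible measures do not charge $D$. The supports are disjoint, so the mutual energies are finite. If $\varepsilon_i>0$ decrease fast enough, then $\mu:=\sum\varepsilon_i\mu_i$ has finite mass, finite energy and support $X$.

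Suppose that $M$ is a $\mu$-module. The supports $S_1$ of $\mu|_M$ and $S_2$ of $\mu|_{X\setminus M}$ are nonvoid closed sets without isolated points, and they cover $X$. By connectedness they have a common point $p$. Fix $q\in S_1\setminus\{p\}$. By continuity,

$$(G+G^*)(p,y)=(G+G^*)(q,y)\qquad\text{for all }y\in S_2\setminus\{p,q\}.$$

As $y\to p$ the left side tends to $\infty$, while the right side stays bounded. Hence (C) holds. q.e.d.

**Theorem 5.** *Let $X=\mathbb R^d$, and let $G(x,y)=u(y-x)$ be a kernel satisfying* (A.1), *with $u$ locally integrable. If $H$ is any kernel with $c_H=c_G$, then $H=G$ a.e. or $H=G^*$ a.e., with respect to Lebesgue measure.*

Proof: We verify (C) for Lebesgue measure $|\cdot|$. Its restrictions to compact sets have finite energy. Suppose that $M$ is a module for this measure, and put

$$w(t):=u(t)+u(-t),\qquad\psi(t,t'):=\big|\big((M+t)\cap(M+t')\big)\setminus M\big|.$$

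For almost all $(x,x',y)\in M\times M\times(X\setminus M)$ we have $w(y-x)=w(y-x')$. So $w(t)=w(t')$ for almost all $(t,t')$ with $\psi(t,t')>0$. The function $\psi$ is lower semicontinuous, since translation is continuous in $L^1_{\rm loc}$, and $w$ is even. Hence $w$ is a.e. constant near every $t$ with $\psi(t,t)>0$ or $\psi(-t,-t)>0$.

The remaining points $t$ are those for which $M+t=M$ up to a null set. They form a closed subgroup, which is proper because neither $M$ nor its complement is null. In a small ball about $0$ this subgroup coincides with a proper linear subspace, whose complement in the ball has at most two components. Thus $w$ is essentially bounded near $0$.

By (2), applied to normalized Lebesgue measure on small balls, the capacities of these balls are bounded away from zero. This contradicts (A.1). q.e.d.

Two examples show the role of the hypotheses. On $X=[0,1]$ let $G=1$ and $H=1+|x-y|$ off the diagonal. Both capacities equal $1$ on uncountable compact sets and $0$ on countable ones, but (B) fails. So (A.1) cannot be omitted from Theorem 2.

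On $X=[0,1]\cup[2,3]$ let $G(x,y)=|x-y|^{-1/2}(2+\operatorname{sign}(y-x))$ when $x,y$ lie in the same interval, and $G=0$ otherwise. Transposing $G$ on one interval only gives a kernel different from $G$ and $G^*$, which has the same capacity by Theorem 1. So connectedness cannot be omitted from Theorem 4.

The results also cover programs with objective $\int f\,d\mu$ and constraint $G\mu\le g$ on $\operatorname{supp}\mu$, where $f,g$ are positive and continuous. Such a program is (1) for the kernel $G(x,y)/(g(x)f(y))$.

We mention two applications. Let $-\operatorname{div}(a\nabla)$ be uniformly elliptic on a bounded domain in $\mathbb R^d$, $d\ge3$, where the matrix $a$ is real, bounded, measurable and not necessarily symmetric. Its Green function is continuous off the diagonal and locally comparable to $|x-y|^{2-d}$, and the adjoint kernel is the Green function of the adjoint operator [6]. By Theorem 4, two such operators have the same capacity (1) exactly when they are equal or adjoint to each other.

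Next, let two transient Lévy processes on $\mathbb R^d$ have lower semicontinuous potential densities, and let the corresponding kernels satisfy (A.1). The potential measure determines the process [1]. By Theorem 5, if the capacities (1) agree, then the second process has the law of the first or of its negative. Whenever a kernel obeys the maximum principle, (1) is the usual capacity, with the constraint imposed on all of $X$.

The closest earlier results concern Markov processes. Glover [4] showed, under mild hypotheses, that the hitting probabilities from all starting points determine a transient process up to a time change. With only the capacity given, symmetric processes were treated by Glover, Hansen and Rao [5]. Fitzsimmons [3] considered dual pairs of transient standard processes for which points are polar and semipolar sets have capacity zero. Extending a differentiation formula of Choquet, he showed that equal capacities force equal *symmetrized* potential kernels, after a time change. He does not assume that a Green function exists, so his theorem is not contained in ours. Theorems 2–5 recover the antisymmetric part as well, up to the flips that capacity cannot detect, and they require no Markov structure.

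Several ingredients have models elsewhere. Lemma 2 adapts the "crushed ice" limit, in which many small obstacles act like a density [12]. The path sums are those of Kac's moment formula for occupation times. Principal minors and time reversal also appear in Pemmasani's study [11] of the occupation law of a finite Markov chain. Part c) of the proof of Theorem 3 is a version of Ille's theorem [7] on finite indecomposable substructures.

## References

[1] C. Berg and G. Forst: *Potential Theory on Locally Compact Abelian Groups*, Springer, Berlin, 1975.

[2] A. Chatterjee, S. Ghosh, R. Gurjar and R. Raj: Characterizing and testing principal minor equivalence of matrices, arXiv:2410.01961 (2024).

[3] P. J. Fitzsimmons: Markov processes with equal capacities, *J. Theoret. Probab.* **12** (1999), 271-292.

[4] J. Glover: Markov processes with identical hitting probabilities, *Trans. Amer. Math. Soc.* **275** (1983), 131-142.

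[5] J. Glover, W. Hansen and M. Rao: Capacities of symmetric Markov processes, in: *Seminar on Stochastic Processes 1987*, Birkhäuser, Boston, 1988.

[6] M. Grüter and K.-O. Widman: The Green function for uniformly elliptic equations, *Manuscripta Math.* **37** (1982), 303-342.

[7] P. Ille: Graphes indécomposables infinis, *C. R. Acad. Sci. Paris Sér. I Math.* **318** (1994), 499-503.

[8] R. Loewy: Principal minors and diagonal similarity of matrices, *Linear Algebra Appl.* **78** (1986), 23-64.

[9] W. Oettli and M. Yamasaki: Symmetric properties in linear programming problems, Preprint Nr. 117, Universität Mannheim, 1990.

[10] M. Ohtsuka: Generalized capacity and duality theorem in linear programming, *J. Sci. Hiroshima Univ. Ser. A-I Math.* **30** (1966), 45-56.

[11] A. Pemmasani: What the occupation law of a finite Markov chain determines: time reversal and principal minors, arXiv:2611.14587 (2026).

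[12] J. Rauch and M. Taylor: Potential and scattering theory on wildly perturbed domains, *J. Funct. Anal.* **18** (1975), 27-59.
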